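# On the ferromagnetic transition of the Bethe approximation and Loopy Belief Propagation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary networks with ferromagnetic pairwise interactions and no local fields, a theorem of Mooij and Kappen states that the paramagnetic minimum of the Bethe free energy and the stability of the paramagnetic fixed point of Loopy Belief Propagation (LBP) are lost at the same temperature. We give a short, elementary proof. A single identity, applied to the lowest eigenvector of the Hessian, shows that at every temperature the lowest eigenvalue of the Hessian has the sign of $1-\rho$, where $\rho$ is the spectral radius of the linearized LBP update. The proof needs no determinant formula, no continuity argument and no Perron–Frobenius theory for non-symmetric matrices.

## 1. Introduction

The Bethe approximation [1] began as a method for lattice models and has become a standard tool for inference on graphs. Its algorithmic counterpart is Loopy Belief Propagation (LBP) [2], whose fixed points are the stationary points of the Bethe free energy [3]. Since LBP is not a descent method, the stability of a fixed point and the curvature of the free energy are separate questions. Heskes [4] showed that stable fixed points are local minima, and also that a minimum can be unstable.

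For ferromagnets the two notions agree. Mooij and Kappen [5, Theorem 2] found that the paramagnetic solution stops being a minimum at the temperature where it stops being stable. Their argument turns a Perron eigenvector of the LBP Jacobian into a null vector of the Hessian at the critical point. Watanabe and Fukumizu [6] extended the theorem to non-zero fields by means of a weighted Ihara–Bass determinant formula. The connection between the two matrices has since been used to bound Ising correlations [7], to study spectra of random graphs [8] and to analyze the set of LBP fixed points [9]. A criterion of the same form for Gaussian models appears in [10].

Here we start from the Hessian instead of the Jacobian. Its lowest eigenvector defines a set of messages which the linearized update either increases on every edge, decreases on every edge, or leaves fixed, according to the sign of the eigenvalue. The theorem follows from this observation and a short check of the signs of those messages.

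Section 2 fixes the notation and section 3 computes the two matrices. Section 4 states the results and compares the proof with earlier ones. The main argument is given in the Appendix.

## 2. The Bethe free energy and LBP on binary networks

### 2.1. The model

Let $G=(V,E)$ be a finite simple graph, in which vertex $i$ has neighbour set $N_i$ and degree $d_i$. Spins $s_i=\pm1$ are distributed according to

$$P(s)\propto\exp\Big(\beta\sum_{\{i,j\}\in E}J_{ij}s_is_j\Big),$$

with $\beta>0$ and $J_{ij}=J_{ji}\ge0$. We write $t_{ij}:=\tanh(\beta J_{ij})\in[0,1)$. Inequalities and absolute values of vectors and matrices are meant entrywise, so $u<v$ means that every entry of $v-u$ is positive.

### 2.2. Bethe free energy

In terms of the beliefs $b_i=\frac12(1+m_is_i)$ and $b_{ij}=\frac14(1+m_is_i+m_js_j+\chi_{ij}s_is_j)$, the Bethe free energy is

$$F_{Be}(m,\chi)=\sum_{\{i,j\}\in E}\Big(-\beta J_{ij}\chi_{ij}+\sum_{s_i,s_j}b_{ij}\log b_{ij}\Big)+\sum_{i}(1-d_i)\sum_{s_i}b_i\log b_i. \tag{1}$$

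It is even in $m$, and at $m=0$ its derivative with respect to $\chi_{ij}$ is $\tanh^{-1}\chi_{ij}-\beta J_{ij}$. Thus $m=0$, $\chi=t$ is stationary. This is the *paramagnetic point*.

### 2.3. LBP algorithm

Parallel LBP keeps a message $\nu_{ij}$ for each directed edge $i\to j$ and iterates

$$\tanh\nu_{ij}^{\rm new}=t_{ij}\tanh\Big(\sum_{k\in N_i\setminus j}\nu_{ki}\Big). \tag{2}$$

The paramagnetic point corresponds to the fixed point $\nu=0$.

## 3. Stability analysis at the paramagnetic point

### 3.1. Local stability of LBP

The Jacobian of (2) at $\nu=0$ is the non-negative matrix $B$ given by

$$(Bx)_{ij}=t_{ij}\sum_{k\in N_i\setminus j}x_{ki}. \tag{3}$$

Let $\rho=\lim_n\|B^n\|^{1/n}$ be its spectral radius, with $\rho=0$ if there are no edges. By the usual linearization criterion [11], the fixed point is locally stable if $\rho<1$ and unstable if $\rho>1$.

### 3.2. Hessian of the Bethe free energy

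The second variation of $\sum b\log b$ is $\sum(\delta b)^2/b$. The Hessian form of (1) at the paramagnetic point, in the direction $(m,\delta\chi)$, is therefore

$$\sum_i(1-d_i)m_i^2+\sum_{\{i,j\}\in E}\frac{m_i^2+m_j^2-2t_{ij}m_im_j+\delta\chi_{ij}^2}{1-t_{ij}^2}
=m^{\mathsf T}Um+\sum_{\{i,j\}\in E}\frac{\delta\chi_{ij}^2}{1-t_{ij}^2},$$

where $U$ is the symmetric matrix given by

$$(Um)_i=m_i-\sum_{k\in N_i}\frac{t_{ki}\,(m_k-t_{ki}m_i)}{1-t_{ki}^2}. \tag{4}$$

Let $\lambda$ be the lowest eigenvalue of $U$. The paramagnetic point is a strict local minimum if $\lambda>0$, and is not a local minimum if $\lambda<0$.

## 4. The ferromagnetic phase transition

### 4.1. Equality of the critical temperatures

The two criteria of section 3 can be compared at any one temperature.

**Theorem 1** *For arbitrary weights $t_{ij}=t_{ji}\in[0,1)$, the numbers $\lambda$ and $1-\rho$ are both positive, both zero or both negative.*

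**Proof.** Given in the Appendix. □

The theorem of Mooij and Kappen follows, with the behaviour on both sides of the transition made explicit.

**Theorem 2** *For $J_{ij}\ge0$ and vanishing local fields there is a $\beta_c\in(0,\infty]$ with the following properties. For $\beta<\beta_c$, the paramagnetic point is a strict local minimum of $F_{Be}$ and a locally stable fixed point of LBP. For $\beta>\beta_c$, it is not a local minimum and it is unstable.*

**Proof.** Put $\beta_c:=\sup\{\beta:\rho(\beta)<1\}$, which is positive because $B\to0$ as $\beta\to0$. If $\beta>\beta'>0$, then $B(\beta)\ge qB(\beta')\ge0$ for some $q>1$, so $\rho(\beta)\ge q\rho(\beta')$. Hence $\rho<1$ for $\beta<\beta_c$ and $\rho>1$ for $\beta>\beta_c$. By Theorem 1, $\lambda>0$ in the first range and $\lambda<0$ in the second. □

The value $\beta_c=\infty$ covers graphs without a transition, such as trees.

### 4.2. Relation to earlier proofs

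The argument in [5] applies the Perron–Frobenius theorem to the possibly reducible matrix $B$. It produces an eigenvector of an auxiliary matrix that depends on $\rho$ and equals $I-U$ when $\rho=1$. This shows that $U$ is singular at $\beta_c$. Further input is needed to see that $U$ is positive-definite before that point and has a negative eigenvalue after it. The treatment in [6, Theorems 2, 4 and 6] combines three ingredients: the formula $\det(I-B)=\det U\prod_{\{i,j\}\in E}(1-t_{ij}^2)$, a deformation of the weights along which the eigenvalues are followed, and the Perron–Frobenius theorem for $B$.

The proof in the Appendix uses none of these three. It builds one vector at fixed weights and reads off all cases from one identity.

Several of its components are known. The substitution (A.1) is the one that links null vectors of $U$ and of $I-B$, and it underlies the calculations in [5–8]. Positivity of a lowest eigenvector, used for the Bethe Hessian in [9], is classical. So are the Collatz–Wielandt bounds on a spectral radius by test vectors [12]. An extremal-vertex argument for signs of messages occurs, for a different purpose, in [13]. The simplification comes from applying (A.1) to the lowest eigenvector of $U$ even when $\lambda\ne0$, and from noticing that the resulting messages are non-negative whenever $\lambda\ge0$.

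### 4.3. Non-zero local fields

Theorem 1 also applies beyond the setting of Theorem 2. Consider any LBP fixed point of a binary pairwise model, and let $r_{ij}\in(-1,1)$ be the correlation coefficient of the belief $b_{ij}$. It is shown in [6, equations (14) and (15), Theorem 5, Lemma 3] that $r_{ij}$ has the sign of $J_{ij}$ and that, with $r$ in place of $t$, the Jacobian is similar to $B$ and the Hessian is congruent to the direct sum of $U$ and a positive diagonal matrix. For ferromagnetic interactions and arbitrary fields, the Hessian at a fixed point is therefore positive-definite exactly when the Jacobian has spectral radius less than 1.

## 5. Conclusions

The two critical temperatures coincide because, in a ferromagnet, the softest mode of the free energy supplies a test vector for the linearized LBP update. The argument covers all finite graphs and all non-negative couplings. It depends on the signs $B\ge0$ and $U_{ij}\le0$ for $i\ne j$, and so does not extend to frustrated models, where a minimum can be an unstable fixed point [5].

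## Appendix: Proof of Theorem 1

An edge with $t_{ij}=0$ contributes nothing to $U$ and gives zero rows in $B$, so it can be deleted without changing $\lambda$ or $\rho$. Both $\lambda$ and $1-\rho$ are the minima of their values on the connected components, and both equal 1 for an isolated vertex. We may thus assume that $G$ is connected, has an edge, and has all $t_{ij}\in(0,1)$.

**The test vector.** Let $y$ minimize $y^{\mathsf T}Uy$ over unit vectors, so that $Uy=\lambda y$. The off-diagonal entries of $U$ are non-positive, so $|y|$ is also a minimizer and we may take $y\ge0$. If $y_i=0$, then $(Uy)_i=0$ forces $y$ to vanish on $N_i$. By connectedness, $y>0$. Define

$$x_{ij}:=\frac{t_{ij}\,(y_i-t_{ij}y_j)}{1-t_{ij}^2}. \tag{A.1}$$

Then $x_{ij}+t_{ij}x_{ji}=t_{ij}y_i$, so $x$ has a positive entry. By (4), $\sum_{k\in N_i}x_{ki}=(1-\lambda)y_i$. Substituting in (3) gives

$$(Bx)_{ij}=t_{ij}\big((1-\lambda)y_i-x_{ji}\big)=x_{ij}-\lambda\,t_{ij}y_i. \tag{A.2}$$

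**If $\lambda\ge0$, then $x\ge0$.** Otherwise, choose a negative entry $x_{ij}$ with $y_i$ as small as possible. Since $(Bx)_{ij}\le x_{ij}<0$, some $x_{ki}$ is negative. By (A.1) this means $y_k<t_{ki}y_i<y_i$, contrary to the choice.

**The three signs.** We now read off the consequences of (A.2).

- If $\lambda>0$, then $0\le Bx<x$. So $B$ is a strict contraction in the norm $\|v\|=\max_{ij}|v_{ij}|/x_{ij}$, and $\rho<1$.
- If $\lambda<0$, the non-zero vector $x^+:=\max(x,0)$ satisfies $Bx^+\ge Bx>x$ and $Bx^+\ge0$. So $Bx^+\ge qx^+$ for some $q>1$, and iteration gives $\rho\ge q>1$.
- If $\lambda=0$, then $Bx=x$, and $\rho\ge1$.

This proves that $U$ is positive-definite if and only if $\rho<1$. These are the two conditions by which [5] defines the critical temperatures, so their equality is already established.

**The borderline case.** To finish Theorem 1, we check that $\lambda=0$ implies $\rho\le1$. Let $v$ be an eigenvector of $B$ with eigenvalue $\mu\ne0$. Suppose that $x_{ij}=0\ne v_{ij}$ on some directed edge, and choose one with $y_i$ as small as possible. Since $(Bv)_{ij}\ne0$, some $k\in N_i\setminus j$ has $v_{ki}\ne0$. Since $(Bx)_{ij}=0$ and $x\ge0$, also $x_{ki}=0$. Then $y_k=t_{ki}y_i<y_i$, contrary to the choice. Hence $|v|\le cx$ for some constant $c$. It follows that $|\mu|^n|v|\le B^n|v|\le cx$ for all $n$, so $|\mu|\le1$. □
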